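\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\sG}{\mathsf G}
\newcommand{\sY}{\mathsf Y}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\sD}{\mathsf D}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\sign}{sign}
\title{Speed Limits and Optimal Fast Modulation\\ in Noisy Polynomial Winfree Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how much error correction an auxiliary field can extract quickly from a polynomial Winfree memory. The network has fixed order $m\ge3$, $N$ oscillators with phase noise, and Hebbian couplings storing $M$ random patterns. The field may be any feedback law that sees the query and the past phases, but not the stored patterns. Time is measured in units of the noise variance. For queries with a fixed fraction of random flips below one half, exact retrieval has a sharp boundary at $M\sim N^{m-1}/[2(m-1)!\ln N]$. Below it, time $\ln^3N$ suffices. Above it, every modulation needs time at least $N^{m-2-o(1)}$. For $M$ proportional to $N^{m-1}$, we find the least error attainable in time $o(N^{1/4})$, at all but countably many load ratios. Both optima are reached by on-site feedback whose gain and clock rate are polynomial in $N$.
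\end{abstract}

\section{Introduction}

An associative memory should restore a damaged pattern, and should do so quickly. The Hopfield network~\cite{Hopfield} and its extensions of order $m$~\cite{Gardner,AbbottArian,KH}, now called dense associative memories, hold random patterns without error up to a load of order $N^{m-1}/\ln N$. If a small fraction of errors is tolerated, the load can reach order $N^{m-1}$~\cite{Newman}. These results concern particular update rules and energies. They do not say what other dynamics could do with the same couplings.

Oscillator networks make this question concrete, because their dynamics can be reshaped by terms that carry no information about the patterns~\cite{NLH}. Following work on higher-order Kuramoto memories~\cite{NB} and pairwise Winfree memories~\cite{LiZhao}, Liu and Li~\cite{LiuLi} introduced dense Winfree models. From local stability they identified a ferromagnetic phase (FM), a mixed phase (MP) and a spin-glass phase. In the polynomial model the MP extends to loads of order $N^{m-1}\ln N$. They also designed auxiliary fields to widen the basins of the stored patterns. These fields handle flipped bits when $M\ll N^{m-1}/\ln N$, and at higher loads they handle queries whose signs are already correct. It was left open whether a better field could correct errors deeper in the MP, and how wide the basins can be made.

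In this work, we answer both questions for fast retrieval in the polynomial model with $m\ge3$, random patterns and randomly corrupted queries. We add phase noise of amplitude $\sigma>0$, and measure a retrieval time $T$ by $\tau=T/\sigma^2$. We optimize over all auxiliary fields that depend on the query and the past phases. They may be nonlocal, non-gradient and arbitrarily strong, and may use unlimited memory and computation.

The resulting boundaries are listed in Table~\ref{tab}. Below each of them, an on-site modulation succeeds with $\tau\le\ln^3N$. Above it, every modulation fails within the time shown. The first boundary exceeds the FM--MP boundary of the odd model in~\cite{LiuLi} by the constant factor $(2m-3)!!/(m-1)!$. Beyond it, exact retrieval slows down by a power of $N$, whatever field is used. In the part of the MP with $M\gg N^{m-1}$, no modulation with $\tau\le N^{m-2-\delta}$ asymptotically improves on the query at all.

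\begin{table}[htbp]\centering
\caption{Boundaries of fast retrieval for fixed $m\ge3$. Here $\delta>0$ is arbitrary. In the last row, the query overlap $h$ tends to zero after $N\to\infty$.}
\label{tab}
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{lcc}\toprule
Task & Boundary $M(N)$ & Failure above it for\\\midrule
Exact, flip fraction in $(0,\frac12)$ & $\frac{N^{m-1}}{2(m-1)!\ln N}$ & $\tau\le N^{m-2-\delta}$\\
Exact, $N^{\rho}$ flips, $0<\rho<1$ & $\frac{2N^{m-1}}{(1+\sqrt\rho)^2(m-1)!\ln N}$ & $\tau\le N^{m-2-\delta}$\\
Approximate, small overlap $h$ & $\frac{(m-1)^{m-1}}{(m-2)^{m-2}}\frac{h^{2m-4}N^{m-1}}{(m-1)!}$ & $\tau=o(N^{1/4})$\\
\bottomrule\end{tabular}
\end{table}

The constant in the first row is familiar from threshold dynamics with interactions among distinct neurons~\cite{Gardner,AbbottArian,Burshtein}. The new point is that no fast feedback can exceed it. Basins of the parallel update rule were studied in~\cite{Mimura}, and driven dense memories at low load in~\cite{Rooke}. Bayesian retrieval is an older idea~\cite{SD}. Our scheme at extensive load implements approximate message passing (AMP) for spiked tensors~\cite{Lesieur,AMS}. In matrix models, AMP is optimal among first-order methods with a bounded number of steps~\cite{CMW,MW}; see~\cite{FJSW} for a comparison with low-degree polynomials. Query and observation-time bounds for Gaussian models appear in~\cite{SER,Obs}, and our Lemma~\ref{lem:query} adapts ideas from~\cite{MW,SER}. Those results do not cover Hebbian couplings, whose $\Theta(N^m)$ entries are dependent functions of only $MN$ bits. The main tools here are two lemmas that control such couplings under arbitrary feedback. The second combines Girsanov's theorem with Lindeberg's method, as was done for asymmetric spin glasses in~\cite{DLZ}.

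We do not claim that the time exponents are optimal. We prove nothing about slower modulations, noiseless networks, the case $m=2$, or the exponential model.

\section{Phase-transition boundaries}

Fix $m\ge3$. The patterns $\xi^1,\ldots,\xi^M$ are independent and uniform in $\{\pm1\}^N$, and the target is $\xi=\xi^1$. The query $\eta$ is obtained by flipping each bit of $\xi$ independently with probability $\chi<1/2$. The phases, lifted to $\mathbb R$, obey
\begin{equation}\label{eq:sde}
d\theta=\Big[\sum_{\mu=1}^Mf(\theta;\xi^\mu)+S(t)\Big]dt+\sigma\,dW,\qquad
f_p(\theta;\zeta)=-\zeta_p\sin\theta_p\Big(\frac{\langle\zeta,\cos\theta\rangle}{N}\Big)^{m-1}.
\end{equation}
Here $W$ is a standard Brownian motion, and $\sigma\in(0,1]$ may depend on $N$.

The \emph{record} at time $t$ consists of $\eta$, an independent random seed, and the path of $\theta$ up to time $t$. A \emph{modulation} specifies $\theta(0)$ as a function of the query and seed, $S(t)$ as a progressively measurable function of the record, and an output $\hat\xi\in\{\pm1\}^N$ as a function of the record at time $T=\sigma^2\tau$. It may depend on $N,M,\chi,\sigma$. We require only that~\eqref{eq:sde} without the memory force has a unique weak solution. This holds for every bounded $S$, including the fields of~\cite{LiuLi}, and for the linear feedback of Section~\ref{sec:mod}. A modulation is \emph{on-site} if $S_p$ and $\hat\xi_p$ use only $\eta_p$, the seed and the path of $\theta_p$. We write $d(\hat\xi,\xi)$ for the fraction of wrong bits.

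\begin{theorem}[Exact retrieval]\label{thm:exact}
Fix $\epsilon,\delta\in(0,1)$ and $\rho\in[0,1]$. Suppose that $N\chi=N^{\rho+o(1)}\to\infty$ and $\limsup\chi<1/2$, and put
\[
M_c=\frac{2N^{m-1}}{(1+\sqrt\rho)^2(m-1)!\ln N}.
\]
\begin{enumerate}
\item[(a)] If $M\le(1-\epsilon)M_c$, some on-site modulation with $\tau\le\ln^3N$ has $\PP(\hat\xi=\xi)\to1$.
\item[(b)] If $M\ge(1+\epsilon)M_c$, every modulation with $\tau\le N^{m-2-\delta}$ has $\PP(\hat\xi=\xi)\to0$.
\item[(c)] If $\chi$ is fixed and $M/N^{m-1}\to\infty$, every modulation with $\tau\le N^{m-2-\delta}$ has $\E\,d(\hat\xi,\xi)\ge\chi-o(1)$.
\end{enumerate}
\end{theorem}

At extensive load the answer is given by a problem for one bit. Let $\beta=\frac12\ln\frac{1-\chi}{\chi}$ and $U_\gamma=\beta\eta_1+\gamma\xi_1+\sqrt\gamma\,g$, where $g$ is an independent standard normal variable. Then $\tanh U_\gamma$ is the posterior mean of $\xi_1$ given $\eta_1$ and $\gamma\xi_1+\sqrt\gamma\,g$. Define
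\[
\psi(\gamma)=\E\tanh^2U_\gamma,\qquad
\err(\gamma)=\PP(\xi_1U_\gamma<0)=\tfrac12\E(1-|\tanh U_\gamma|).
\]
Both functions are continuous, and $\psi$ is nondecreasing. For $a>0$ set
\[
\gamma_*=\min\{\gamma\ge0:a\gamma=\psi(\gamma)^{m-1}\},\qquad
\gamma^*=\inf\{\gamma\ge0:a\gamma>\psi(\gamma)^{m-1}\}.
\]
We have $\gamma_*\le\gamma^*$, and $\gamma^*(a')\le\gamma_*(a)$ whenever $a'>a$. Hence $\gamma_*=\gamma^*$ for all but countably many $a$.

\begin{theorem}[Least error]\label{thm:error}
Fix $\chi\in(0,1/2)$ and $\epsilon>0$, and let $(m-1)!M/N^{m-1}\to a\in(0,\infty)$.
\begin{enumerate}
\item[(a)] Some on-site modulation with $\tau=O(\ln^2N)$ has $d(\hat\xi,\xi)\le\err(\gamma_*)+\epsilon$ with probability tending to one.
\item[(b)] Every modulation with $\tau=o(N^{1/4})$ has $d(\hat\xi,\xi)\ge\err(\gamma^*)-\epsilon$ with probability tending to one.
\end{enumerate}
\end{theorem}

The last row of Table~\ref{tab} follows. Put $h=1-2\chi$ and $a=a_0h^{2m-4}$, and let $h\to0$. For small $\gamma$ we have $\psi(\gamma)=(h^2+\gamma)(1+O(h^2+\gamma))$. Moreover,
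\[
\min_{\gamma>0}\frac{(h^2+\gamma)^{m-1}}{a\gamma}=\frac{c_m}{a_0},\qquad c_m=\frac{(m-1)^{m-1}}{(m-2)^{m-2}},
\]
with the minimum at $\gamma=h^2/(m-2)$. If $a_0>c_m$, then $\gamma^*\to0$ and the least error tends to $1/2$. If $a_0<c_m$, then $\gamma_*$ stays above a positive constant. In that case $\gamma_*=\psi(\gamma_*)^{m-1}/a\to\infty$, and the least error tends to zero.

The mechanism behind both theorems is as follows. Crosstalk is a fixed function of the other patterns, so a controller could hope to learn it and cancel it. However, a typical pattern exerts a force of norm only $N^{1-m/2}$, which stays below the phase noise until $\tau$ is of order $N^{m-2}$. Before that time, flipping one target bit has the same effect as slightly biasing that bit in all the other patterns. On shorter times the crosstalk is indistinguishable from a Gaussian spin glass, of which the trajectory explores only $o(N)$ directions.

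We prove the impossibility statements in this section and the parts (a) in Section~\ref{sec:mod}. Constants $C,c$ do not depend on $N$, $\sigma$ or the modulation. A quantity is \emph{negligible} if it is $O(N^{-r})$ for every $r$. We write $\zeta_I=\prod_{i\in I}\zeta_i$ and $n=M-1$. Lengthening the run if necessary, we assume $\tau\ge1$.

\paragraph{Change of measure.}
Adding a bounded force $u(\theta)$ to a network multiplies the law of its record by the Girsanov density $L_T$, where
\[
X_t=\sigma^{-1}\!\int_0^tu\cdot dW,\qquad
L_t=e^{X_t-\langle X\rangle_t/2}=\sum_{k\ge0}H^k_t,\qquad
H^0=1,\quad H^{k+1}_t=\int_0^tH^k\,dX.
\]
We allow $u$ to be random and independent of the network. If $\|\langle X\rangle_T\|_r\le C_r\iota$ for all $r$, the Burkholder--Davis--Gundy and H\"older inequalities give
\begin{equation}\label{eq:bdg}
\Big\|\sup_{t\le T}|H^k_t|\Big\|_r\le C_{k,r}\,\iota^{k/2}.
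\end{equation}
If $\varsigma\le T$ is a stopping time with $\langle X\rangle_\varsigma\le1$, then $\sup_{t\le\varsigma}L_t$ has bounded moments, and
\begin{equation}\label{eq:stop}
\E|L_T-L_\varsigma|\le2\,\E[L_\varsigma;\varsigma<T]\le C\,\PP(\varsigma<T)^{1/2}.
\end{equation}
For a new uniform pattern $\zeta$, Khintchine's inequality gives $\|\,|f(\theta;\zeta)|\,\|_r\le C_rN^{1-m/2}$ at every $\theta$. For $u=f(\cdot;\zeta)$ we may therefore take $\iota=\tau N^{2-m}$.

\paragraph{The boundary of exact retrieval.}
Fix a site $p$, and let $\xi^{(p)}$ be $\xi$ with bit $p$ flipped. For $\mu\ge2$ define
\[
k_p(\zeta)=\sum_{I\not\ni p,\ |I|<m}\xi_I\zeta_I,\qquad
D=\E k_p(\zeta)^2=\sum_{j<m}\binom{N-1}{j},\qquad
\omega_\mu=-\frac{2\xi_pk_p(\xi^\mu)}{n}.
\]
We reset $\omega_\mu$ to zero if $|k_p(\xi^\mu)|>\sqrt D\ln^mN$. This has negligible probability, by the hypercontractive bound $\|k_p\|_r\le r^{(m-1)/2}\sqrt D$ with $r=\ln^2N$. Put
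\[
\Lambda_p=\prod_{\mu\ge2}(1+\omega_\mu\xi^\mu_p),
\]
and let $\PP_{\xi,\eta}$ denote probability given the target and the query.

\begin{lemma}\label{lem:tilt}
Let $M=N^{m-1+o(1)}$ and $\tau\le N^{m-2-\delta}$. Uniformly in $\xi,\eta,p$ and in events $\cA$ of the record,
\[
\E_{\xi,\eta}\big[\mathbf 1_\cA\min(\Lambda_p,N)\big]\le(1+o(1))\,\PP_{\xi^{(p)},\eta}(\cA)+N^{-9}.
\]
\end{lemma}

\begin{proof}
Write $f(\theta;\zeta)=f^0(\theta;\zeta)+\zeta_pv(\theta;\zeta)$, where $f^0$ and $v$ do not involve $\zeta_p$. Flipping the target bit adds the force $\Delta=-2\xi_pv(\cdot;\xi)$. Since $v$ has degree less than $m$ in $\zeta$, orthogonality of the monomials gives
\begin{equation}\label{eq:repro}
\E_\zeta\big[-2\xi_pk_p(\zeta)v(\theta;\zeta)\big]=\Delta(\theta).
\end{equation}

\emph{Truncation.} Let $G=N^{-1/2}|\sum_{q\ne p}\zeta_q\cos\theta_q|$. The $p$th component of $v$ is at most $(1+G)^{m-1}N^{-(m-1)/2}$ in absolute value. Each other component is at most $C(1+G)^{m-2}N^{-m/2}$. Hence $|v|\le C(1+G)^{m-1}N^{-(m-1)/2}$. For each $\mu\ge2$ we replace $v(\cdot;\xi^\mu)$ in the dynamics by
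\[
v_\mu=\min\{1,(2-G/\ln N)_+\}\,v(\cdot;\xi^\mu),
\]
with $G$ evaluated at $\zeta=\xi^\mu$.

For either target, this changes the joint law of patterns and record negligibly in total variation. To see this, truncate one pattern at a time. Let $L$ and $\tilde L$ be the densities of the two versions relative to the network without that pattern. Stop when $\langle X\rangle+\langle\tilde X\rangle$ reaches $1$. Since $\iota\le N^{-\delta}$, this has negligible probability, and by~\eqref{eq:stop} we may use the stopped densities. The absent pattern is independent of the path, and $\PP(G>\ln N)$ is negligible at each $\theta$. So $\E\langle X-\tilde X\rangle_T$ is negligible, and so is $\|\ln L_\varsigma-\ln\tilde L_\varsigma\|_2$. Now use $|L-\tilde L|\le(L+\tilde L)|\ln L-\ln\tilde L|$ and the Cauchy--Schwarz inequality.

We work with the truncated network from now on. There is a deterministic $\kappa=N^{o(1)}M^{-1/2}$ that bounds all $|\omega_\mu|$ and $|v_\mu(\theta)|$. The $v_\mu$ are periodic and have Lipschitz constants at most $N^C$. By~\eqref{eq:repro}, $\E\sum_\mu\omega_\mu v_\mu-\Delta$ is uniformly negligible.

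\emph{Interpolation.} Put $x_\mu=\xi^\mu_p$. For $s\in[0,1]$, define $\PP_s$ by adding the force $s\Delta$ and drawing the $x_\mu$ independently with means $t_\mu=(1-s)\omega_\mu$, given the pattern bits at the other sites. Thus $\PP_1$ describes the network with target $\xi^{(p)}$, and $\PP_0$ the network with target $\xi$ reweighted by $\Lambda_p$. We show that
\begin{equation}\label{eq:ode}
\Big|\frac{d}{ds}\PP_s(\cA)\Big|\le N^{-\delta/3}\,\PP_s(\cA)+N^{-10}.
\end{equation}
Gr\"onwall's inequality then proves the lemma, since the cap on $\Lambda_p$ lets us undo the truncation.

Condition on the bits at the other sites. Let $\phi(s,x)$ be the probability of $\cA$ given $x=(x_\mu)$, which is defined for all real $x$. Let $H^k_\mu$ be the iterated integrals of the force $v_\mu$. Girsanov's formula gives
\[
\partial_s\phi=\E\Big[\mathbf 1_\cA\,\sigma^{-1}\!\int_0^T\Delta\cdot dW\Big],\qquad
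\partial_{x_\mu}^k\phi=k!\,\E[\mathbf 1_\cA H^k_\mu(T)].
\]
Since $\tau\kappa^2\le1/N$, \eqref{eq:bdg} yields $|\partial^k_{x_\mu}\phi|\le C_kN^{-k/2}$.

For a smooth function $F$ put $\sD F=[F(1)-F(-1)]/2$. If $x$ is a random sign with mean $t$, then
\[
\frac{d}{dt}\E F(x)=\sD F=\E[\tilde xF(x)],\qquad \tilde x=\frac{x-t}{1-t^2}.
\]
We also have the Euler--Maclaurin formula
\begin{equation}\label{eq:em}
\E F'(x)=\sD F+\sum_{k=1}^{k_0}b_k(t)\,\sD F^{(k)}+O\Big(\sup_{[-1,1]}|F^{(k_0+2)}|\Big),
\end{equation}
where $z\coth z+tz=1+\sum_{k\ge1}b_k(t)z^k$. Indeed, taking $F(x)=e^{zx}$ and comparing powers of $z$ shows that~\eqref{eq:em} is exact for polynomials of degree at most $k_0+1$. Taylor's theorem gives the remainder.

Apply~\eqref{eq:em} in each variable $x_\mu$, with $k_0=2m+20$. We obtain
\[
\frac{d}{ds}\PP_s(\cA)=\E_s\Big[\partial_s\phi-\sum_\mu\omega_\mu\sD_\mu\phi\Big]=\E_s[\mathbf 1_\cA R]+O(N^{-11}),
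\]
where
\begin{equation}\label{eq:R}
R=\sigma^{-1}\!\int_0^T\Big(\Delta-\sum_\mu\omega_\mu v_\mu\Big)\cdot dW
+\sum_{k=1}^{k_0}k!\sum_\mu\omega_\mu b_k(t_\mu)\,\tilde x_\mu H^k_\mu(T).
\end{equation}
Clearly $\|R\|_2\le N^C$. So~\eqref{eq:ode} follows once $|R|\le N^{-\delta/3}$ holds outside an event of negligible probability.

\emph{The error term.} The path depends on the patterns, so we use bounds that are uniform in $\theta$. A bounded number of phase vectors and unit vectors can be covered, at any fixed inverse-polynomial mesh, by a net of $e^{O(N\ln N)}$ points. A subgaussian deviation of $\sqrt N\ln N$ times the scale survives a union bound over this net. All the bounds below fail with negligible probability.

Hoeffding's inequality on the net gives
\[
\sup_\theta\Big|\Delta(\theta)-\sum_\mu\omega_\mu v_\mu(\theta)\Big|\le N^{o(1)}\sqrt{N/M}.
\]
The first term of~\eqref{eq:R} is therefore at most $N^{o(1)}(\tau N/M)^{1/2}$.

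Next fix $k$, and put $c_\mu=\omega_\mu b_k(t_\mu)\tilde x_\mu$. Given the bits at the other sites, these coefficients are independent, centered and bounded by $C\kappa$. For $0\le j\le k$, phase vectors $\vartheta^i$ and unit vectors $e^i$, define
\[
Y_j(t)=\sum_\mu c_\mu H^j_\mu(t)\prod_{i=1}^{k-j}\langle v_\mu(\vartheta^i),e^i\rangle .
\]
Let $Y_j^*$ be the supremum of $|Y_j|$ over $t$ and all these vectors. Hoeffding's inequality on the net gives $Y_0^*\le N^{o(1)}\sqrt N\,M^{-k/2}$. For $j\ge1$ and fixed vectors, $Y_j$ is a continuous martingale with quadratic variation at most $\tau(Y^*_{j-1})^2$. We use the inequality
\[
\PP\Big(\sup_t|Y_j|\ge u\sqrt V,\ \langle Y_j\rangle_T\le V\Big)\le2e^{-u^2/2}.
\]
For $j<k$ take $u=\sqrt N\ln N$ and a union bound over the net. The discretization error is harmless, because $|H^j_\mu|\le1$ by~\eqref{eq:bdg}. Each such step multiplies the bound by $O(\sqrt{\tau N}\ln N)$. For $j=k$ no vectors remain, and $u=\ln N$ suffices. Altogether
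\[
Y_k^*\le N^{o(1)}(\tau N/M)^{k/2}.
\]
Since $\tau N/M\le N^{-\delta+o(1)}$, we conclude that $|R|\le N^{-\delta/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b) and (c)]
A modulation can draw extra patterns from its seed and add their force to $S$. It therefore suffices to prove impossibility at a smaller load.

For (b), take $M=\lceil(1+\epsilon)M_c\rceil$. Then $\gamma:=D/n\sim b\ln N$, where $2b=(1+\sqrt\rho)^2/(1+\epsilon)$. Apply Lemma~\ref{lem:tilt} to $\cA=\{\hat\xi=\xi\}$, multiply by $2^{-N}\PP(\eta\mid\xi^{(p)})$, and sum over $\xi,\eta,p$. On the right we obtain the probabilities that the output differs from the target exactly at $p$. These events are disjoint. On the left we keep only the sites in $\mathcal W=\{p:\eta_p\ne\xi_p\}$, and obtain
\begin{equation}\label{eq:sum}
\E\Big[\mathbf 1_{\hat\xi=\xi}\sum_{p\in\mathcal W}\frac{1-\chi}{\chi}\min(\Lambda_p,N)\Big]\le1+o(1).
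\end{equation}
It remains to show that the sum in~\eqref{eq:sum} diverges in probability.

By Hoeffding's inequality, $\sum_\mu\omega_\mu^2=4\gamma+o(1)$ for all $p$, outside an event of negligible probability. Since $M\kappa^3\to0$, expansion of the logarithm gives
\[
\ln\Lambda_p=2\sqrt\gamma\,g_p-2\gamma+o(1),\qquad
g_p=-\frac1{\sqrt{nD}}\sum_{\mu\ge2}\ \sum_{I\ni p,\ |I|\le m}\xi_I\xi^\mu_I .
\]
The $g_p$ have unit variance and a common nonnegative correlation $O(1/N)$. They are independent of $\mathcal W$, and $|\mathcal W|=N^{\rho+o(1)}$ in probability. For Gaussian variables with this covariance,
\[
\max_{p\in\mathcal W}g_p=(\sqrt{2\rho}+o(1))\sqrt{\ln N}\quad\text{in probability}.
\]
The same holds here by Lindeberg's replacement~\cite{Chatterjee}. Indeed, $(\ln N)^{-1}\ln\sum_{p\in\mathcal W}N^{g_p}$ is within $1$ of the maximum, and its first three derivatives are $N^{o(1)}$ as multilinear forms on $\ell_\infty$. The $\ell_\infty$ norm of each of the $n$ independent summands has third moment $N^{o(1)}n^{-3/2}$. The total replacement error therefore tends to zero. Hence
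\[
\max_{p\in\mathcal W}\ln\Big(\frac{1-\chi}{\chi}\Lambda_p\Big)=\big[1-(\sqrt{2b}-\sqrt\rho)^2+o(1)\big]\ln N .
\]
The bracket is positive because $0<\sqrt{2b}<1+\sqrt\rho$ and $\rho\le1$. This proves (b).

For (c), we may assume $M\le N^{m-1}\ln N$. Now $\gamma\to0$ and $\E(\Lambda_p-1)^2\le e^{4\gamma}-1\to0$. By Lemma~\ref{lem:tilt}, the laws of the record under $\PP_{\xi,\eta}$ and $\PP_{\xi^{(p)},\eta}$ differ by $o(1)$ in total variation. Fix $\eta$ and the other target bits. The probability $\pi$ that $\hat\xi_p\ne\eta_p$ is then the same for both values of $\xi_p$, up to $o(1)$. The error probability is $(1-\chi)\pi+\chi(1-\pi)+o(1)\ge\chi-o(1)$.
\end{proof}

\paragraph{Gaussian crosstalk.}
Expand $f(\theta;\zeta)=\sum_I\zeta_If_I(\theta)$, where $|I|\le m$ and $|I|\equiv m\pmod2$. The memory force is $\sum_IC_If_I$, with $C_I=\sum_\mu\xi^\mu_I$. In the \emph{Gaussian network} we instead take $C_I=\xi_I+\sqrt n\,g_I$ for $I\ne\emptyset$, with independent standard normal $g_I$. The self-energy term $I=\emptyset$ is unchanged.

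\begin{lemma}\label{lem:tv}
Let $M=O(N^{m-1})$ and $1\le\tau\le N^{1/4}$. For every modulation, the joint laws of target and record in the Hebbian and Gaussian networks differ by at most $C\tau^2N^{-1/2}$ in total variation.
\end{lemma}

\begin{proof}
We replace the non-target patterns one at a time, conditioning on the target, the query and all other terms. Let $u_z=\sum_{I\ne\emptyset}z_If_I$, where $z$ is either $(\zeta_I)$ or a standard Gaussian vector. The two choices have the same moments up to order $k$, where we take $k=2$ for $m\ge4$ and $k=3$ for $m=3$. For $m=3$ all $|I|$ are odd, so the third moments vanish. For both choices, every $\theta$ and every unit vector $e$,
\begin{equation}\label{eq:two}
\big\|\,|u_z(\theta)|\,\big\|_r\le C_rN^{1-m/2},\qquad
\E_z\langle e,u_z(\theta)\rangle^2\le CN^{1-m}.
\end{equation}
For a pattern this follows from the Khintchine and H\"older inequalities. For the Gaussian it follows from the equality of covariances.

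Take as reference the network without $u_z$. We must compare the two averaged densities $\E_zL_T$ in $L^1$. The average $\E_zH_T^j$ depends only on the $j$th moments of $z$, so the terms with $j\le k$ agree. Put $R^j=L-\sum_{i\le j}H^i$ and $R^{-1}=L$, so that $dR^j=R^{j-1}dX$.

Stop at the time $\varsigma\le T$ when $\langle X\rangle$ reaches $1$. Since $\iota=\tau N^{2-m}\le N^{-3/4}$, the event $\varsigma<T$ has negligible probability. By~\eqref{eq:bdg} and~\eqref{eq:stop}, $\E|R^k_T-R^k_\varsigma|$ is negligible. As in~\eqref{eq:bdg}, induction gives $\|\sup_{t\le\varsigma}|R^{k-1}_t|\|_2\le C\iota^{k/2}$. By the stochastic Fubini theorem,
\[
\E_zR^k_\varsigma=\sigma^{-1}\!\int_0^T\E_z\big[\mathbf 1_{t\le\varsigma}R^{k-1}_t\,u_z(\theta_t)\big]\cdot dW_t .
\]
Test the integrand against a unit vector, and use the Cauchy--Schwarz inequality with the second bound in~\eqref{eq:two}. Its squared norm is at most $CN^{1-m}\E_z[\mathbf 1_{t\le\varsigma}(R^{k-1}_t)^2]$. It\^o's isometry gives
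\[
\|\E_zR^k_\varsigma\|_2\le C\tau^{1/2}N^{(1-m)/2}\iota^{k/2}.
\]
The sum over the $O(N^{m-1})$ replacements is $O(\tau^2N^{-1/2})$ for $m=3$, and $O(\tau^{3/2}N^{(3-m)/2})$ for $m\ge4$.
\end{proof}

We now write the Gaussian network in tensor form. For a vector $z$, put $\bar z=z/\sqrt N$. For a symmetric tensor $\sY$ of order $m$, let $\sY[\bar z]\in\mathbb R^N$ be its contraction with $m-1$ copies of $\bar z$. Let $\sG$ be a standard Gaussian vector in the space of symmetric tensors with the Frobenius inner product. We choose it so that its entries with distinct indices are $g_I/\sqrt{m!}$, and let $\sG^{\rm off}$ keep only those entries.

The terms with $|I|=m$ exert the force $-\sin\theta_p\,B_p(\cos\theta)$, where
\begin{equation}\label{eq:B}
B_p(z)=\frac{(m-1)!}{N^{m-1}}\sum_{I\ni p,\ |I|=m}C_I\,z_{I\setminus p}.
\end{equation}
Put $a_N=(m-1)!\,n/N^{m-1}$. In the Gaussian network, for $z\in[-1,1]^N$,
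\begin{equation}\label{eq:BG}
B_p(z)=\xi_p\langle\bar\xi,\bar z\rangle^{m-1}+O(1/N)+\sqrt{ma_N}\,\sG^{\rm off}[\bar z]_p .
\end{equation}
With probability tending to one,
\begin{equation}\label{eq:norms}
\|\sG\|_{\rm inj}+\|\sG^{\rm off}\|_{\rm inj}\le C\sqrt N,\qquad
\sup_{z\in[-1,1]^N}\big|(\sG-\sG^{\rm off})[\bar z]\big|\le\ln N .
\end{equation}
The first bound is the standard net estimate for the injective norm. For the second, note that $\langle e,(\sG-\sG^{\rm off})[\bar z]\rangle$ has variance at most $m^2/N$ for a unit vector $e$. Take a union bound over a net of mesh $1/N$, and extend it using the first bound.

\paragraph{The least error at extensive load.}
We use the following fact three times. Suppose that two experiments differ only by shifts of their Gaussian noises, each shift being determined by the past. Suppose also that the total squared length of the shifts, in units of the noise, never exceeds $\mathcal E$. Then the density has second moment at most $e^{\mathcal E}$, and
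\begin{equation}\label{eq:shift}
\PP(\cA)^2\le e^{\mathcal E}\,\PP'(\cA).
\end{equation}
When $\mathcal E=o(N)$, this preserves bounds of the form $e^{-cN}$.

Assume the hypotheses of Theorem~\ref{thm:error}, and put
\[
\cA=\{d(\hat\xi,\xi)<\err(\gamma^*)-\epsilon\},\qquad
\sZ=\lambda\,\bar\xi^{\otimes m},\qquad \lambda^2=\frac{N}{ma_N},\qquad \sY=\sZ+\sG .
\]
For a subspace $V\subset\mathbb R^N$, let $P_V$ be the orthogonal projection onto $V$. Let $\Pi_V$ project onto the symmetric tensors with at most one factor in $V^\perp$. A \emph{subspace algorithm} sees $\eta$ and private randomness. It adaptively chooses increasing subspaces $V$, observes $\Pi_V\sY$ for each, and outputs $\hat\xi$.

\begin{lemma}\label{lem:query}
A subspace algorithm with $\dim V\le N^{3/4}$ has $\PP(\cA)\le e^{-cN}$ for large $N$.
\end{lemma}

\begin{proof}
We may assume that the algorithm adds orthonormal vectors $e_1,\ldots,e_\ell$ one at a time, where $\ell=\lfloor N^{3/4}\rfloor$. Write $V_i,P_i,\Pi_i$ for the objects after $i$ steps, and put $c_i=\langle\bar\xi,e_i\rangle$. Given $\xi$ and the past, the new observation $(\Pi_i-\Pi_{i-1})\sY$ is Gaussian with identity covariance on its range. It has two orthogonal parts.

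The first part lies in $\Sym^mV_i$, and its mean depends on $\xi$ only through $c_1,\ldots,c_i$. The second lies in a space isometric to $(\Sym^{m-1}V_i\ominus\Sym^{m-1}V_{i-1})\otimes V_i^\perp$, under the map $t\otimes w\mapsto\sqrt m\Sym(t\otimes w)$. There its mean is
\[
a_N^{-1/2}\,t_i\otimes P_i^\perp\xi,\qquad
t_i=(P_i\bar\xi)^{\otimes(m-1)}-(P_{i-1}\bar\xi)^{\otimes(m-1)},
\]
and $|t_i|^2=|P_i\bar\xi|^{2m-2}-|P_{i-1}\bar\xi|^{2m-2}$.

In these means, round each $c_i$ toward zero to a multiple $[c_i]$ of $N^{-2}$, leaving the factor $P_i^\perp\xi$ unchanged. This is a shift with $\mathcal E\le C\ell^2N^{-3}$. For a fixed grid sequence $\tilde c$ with $|\tilde c|\le1$, let $\PP_{\tilde c}$ be the experiment that uses $\tilde c$ in place of $[c]$. It agrees with the rounded experiment on the event $[c]=\tilde c$. There are $e^{o(N)}$ such sequences, so it suffices to prove that $\PP_{\tilde c}(\cA,\,[c]=\tilde c)\le e^{-cN}$.

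Put $s_i=(\tilde c_1^2+\cdots+\tilde c_i^2)^{m-1}/a_N$. Under $\PP_{\tilde c}$, the only part of step $i$ that depends on $\xi$ is an observation of $\sqrt{s_i-s_{i-1}}\,P_i^\perp\xi$ in unit noise. The first $i$ steps can therefore be simulated from the process $Z(s)=s\xi+\mathcal B(s)$ on $[0,s_i]$, where $\mathcal B$ is an independent Brownian motion.

Choose $\gamma'$ close to $\gamma^*$, with $\psi(\gamma')^{m-1}<a\gamma'$ and $\err(\gamma')\ge\err(\gamma^*)-\epsilon/2$. Let $\mathcal F$ be generated by $\eta$, the auxiliary randomness and $Z|_{[0,\gamma']}$. Given $\mathcal F$, the bits of $\xi$ are independent with means $y_p=\tanh(\beta\eta_p+Z_p(\gamma'))$. The $y_p$ are i.i.d.

Suppose first that $s_\ell\le\gamma'$. The output is then $\mathcal F$-measurable. Its conditional mean error is at least $N^{-1}\sum_p(1-|y_p|)/2$, whose expectation is $\err(\gamma')$. Two applications of Hoeffding's inequality give $\PP_{\tilde c}(\cA)\le e^{-cN}$.

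Otherwise, let $i$ be the first index with $s_i>\gamma'$. Then $V_i$ is $\mathcal F$-measurable. On the event $[c]=\tilde c$,
\[
(a_N\gamma')^{1/(2m-2)}\le|P_i\bar\xi|\le|\bar y|+|P_i(\bar\xi-\bar y)|.
\]
The left side exceeds $\psi(\gamma')^{1/2}$ by a constant. By Hoeffding's inequality, $|\bar y|$ concentrates exponentially at $\psi(\gamma')^{1/2}$. A net in $V_i$ shows that the last term exceeds $u$ with probability at most $5^\ell e^{-cu^2N}$. So the event $[c]=\tilde c$ has probability at most $e^{-cN}$.
\end{proof}

A rapidly driven trajectory need not stay near any subspace of dimension $o(N)$. We now show that it nevertheless gains nothing over a subspace algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:error}(b)]
By Lemma~\ref{lem:tv} we may work in the Gaussian network. The crosstalk terms with $|I|<m$ are independent of $\xi$, $\eta$ and $\sG$, so we absorb them into the seed and the field $S$. Next replace $\sG^{\rm off}$ by $\sG$. On the event~\eqref{eq:norms}, this is a shift with $\mathcal E=O(\tau\ln^2N)$. It thus suffices to prove $\PP(\cA)\le e^{-cN}$ for the network with memory force $\sigma\Psi_t\sY$, where
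\[
(\Psi_t\sY)_p=-\sigma^{-1}\sqrt{ma_N}\,\sin\theta_p(t)\;\sY[\bar y_t]_p,\qquad y_t=\cos\theta(t).
\]
The contribution of $\sZ$ to this force is exactly $f(\theta;\xi)$.

\emph{The explored subspaces.} Divide the run into $J=\lceil N^{1/3}\rceil$ stages at times $t_j=jT/J$, and put $\Gamma_j=\sigma^{-2}\int_0^{t_j}\bar y_t\bar y_t^\top dt$. Let $V_0=\{0\}$. Obtain $V_j$ by adding to $V_{j-1}$ the eigenvectors of the compression of $\Gamma_j$ to $V_{j-1}^\perp$ whose eigenvalues exceed $N^{-1/2}$. Since $\operatorname{tr}\Gamma_J\le\tau$, we have $\dim V_J\le\tau\sqrt N\le N^{3/4}$.

The vectors $x_j=P_{V_j}^\perp\bar\xi$ satisfy $x_j^\top\Gamma_jx_j\le N^{-1/2}$ and $\sum_j|x_j-x_{j+1}|^2\le1$. Also $0\le\Gamma_{j+1}-\Gamma_j\le\tau/J$. Writing $x_j=x_{j+1}+(x_j-x_{j+1})$ in the increment, we obtain on every path
\begin{equation}\label{eq:explored}
\sum_{j<J}x_j^\top\Gamma_{j+1}x_j\le3JN^{-1/2}+2\tau/J=o(1).
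\end{equation}

\emph{Resampling.} Put $\Pi_j=\Pi_{V_j}$ and $\Pi_{-1}=0$. The \emph{past} of stage $j$ consists of the record up to $t_j$ together with $\Pi_{j-1}\sY$. By Girsanov's formula, the likelihood of the record is Gaussian in $\sY$, with precision $Q_j=\int_0^{t_j}\Psi_t^\top\Psi_t\,dt$. Let $Q'$ be the compression of $Q_j$ to $\ker\Pi_{j-1}$. Let $\Sigma$ equal $(1+Q')^{-1}$ on that space and zero on its complement. Given $\xi$ and the past,
\begin{equation}\label{eq:post}
\sY\sim\mathcal N(\hat\sY+\Sigma\sZ,\ \Sigma),
\end{equation}
where $\hat\sY$ and $\Sigma$ depend only on the past. The law of the record is unchanged if each stage draws a fresh tensor from~\eqref{eq:post}, adds its projection under $\Pi_j$ to the past, and runs the network with it.

Define a reference experiment in the same way, but with $\sZ$ replaced by $\Pi_j\sZ$ in~\eqref{eq:post}. A subspace algorithm with access to its own spiked tensor $\sY^\circ$ can simulate this experiment. Indeed, put $\Pi=\Pi_j-\Pi_{j-1}$. Given $\xi$ and the earlier stages, $\Pi\sY^\circ$ has law $\mathcal N(\Pi\sZ,\Pi)$. Since $\Sigma\Pi\Sigma\le\Sigma^2\le\Sigma$, the algorithm can form
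\[
\hat\sY+\Sigma\Pi\sY^\circ+\mathcal N(0,\ \Sigma-\Sigma\Pi\Sigma).
\]
This has the required law because $\Sigma\Pi=\Sigma\Pi_j$. By Lemma~\ref{lem:query}, $\cA$ has probability at most $e^{-cN}$ in the reference experiment.

\emph{Comparison.} Let $r=\sZ-\Pi_j\sZ$, and write the tensor of the true stage $j$ as $\sY'+r$. The law of $\sY'$ is the reference law shifted by $-(1-\Sigma)r$. In units of the covariance $\Sigma$, the squared length of this shift is
\[
\langle r,Q'^2(1+Q')^{-1}r\rangle\le\langle r,Q_jr\rangle .
\]
The remaining term $r$ does not change the projection under $\Pi_j$. It shifts the Brownian motion during the stage, with squared length $\langle r,(Q_{j+1}-Q_j)r\rangle$. So stage $j$ contributes at most $\langle r,Q_{j+1}r\rangle$ to $\mathcal E$.

With $u=\langle P_{V_j}\bar\xi,\bar y\rangle$ and $w=\langle x_j,\bar y\rangle$, we have
\[
r[\bar y]=\lambda\big[\big((u+w)^{m-1}-u^{m-1}\big)\bar\xi-(m-1)u^{m-2}w\,P_{V_j}\bar\xi\,\big].
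\]
Its norm is at most $C\lambda|w|$. Hence $\langle r,Q_{j+1}r\rangle\le CN\,x_j^\top\Gamma_{j+1}x_j$. By~\eqref{eq:explored}, $\mathcal E=o(N)$, and~\eqref{eq:shift} completes the proof.
\end{proof}

\section{Modulation}\label{sec:mod}

The couplings with $|I|<m$ add crosstalk but carry almost no signal. The optimal modulation removes them by lock-in detection, so that each oscillator measures the field $B_p$ of~\eqref{eq:B}. It then combines this field with its own query bit. The same construction serves for odd and even $m$.

Suppose that each site holds a number $z_p\in[-1,1]$. Let $s$ be uniform on $m$ fixed distinct points of $[0,1/2]$. By Vandermonde inversion, choose weights $w(s)$ such that $\E[w(s)s^j]$ vanishes for $j<m-1$ and equals $1$ for $j=m-1$.

A \emph{round} lasts $T_0=\sigma^2\ln^2N$ and is divided into $n_s$ equal slots. In slot $l$, the seed supplies a common copy $s_l$ of $s$. Site $p$ independently draws a sign $\varepsilon^l_p$ with mean $s_lz_p$, and applies
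\begin{equation}\label{eq:clamp}
S_p=-K(\theta_p-\varphi_p),\qquad \varphi_p=\arccos(\varepsilon^l_p/\sqrt2)\in\{\pi/4,3\pi/4\}.
\end{equation}
The first round starts from $\theta_p=\pi/2$. At the end of a round, the site has computed
\begin{equation}\label{eq:lockin}
\hat B_p=-\frac{2^{m/2}}{T_0}\sum_{l}\frac{w(s_l)}{1+s_lz_p\varepsilon^l_p}\int_{\text{slot }l}(d\theta_p-S_p\,dt).
\end{equation}

\begin{lemma}\label{lem:measure}
There are $n_s=N^{O(1)}$ and $K=N^{O(1)}/\sigma^2$ with the following property. For all couplings with $|C_I|\le N^m$, in every round,
\[
\PP\Big(\max_p|\hat B_p-B_p(z)|>(\ln N)^{-1/4}\Big)\le1/N
\]
for large $N$. The vector $z$ may depend on the earlier rounds.
\end{lemma}

\begin{proof}
Write the memory force as $-\sin\theta_p\,A_p(\cos\theta)$. The polynomial $A_p$ is homogeneous of degree $m-1$, so at $\theta=\varphi$ the force equals $-2^{-m/2}A_p(\varepsilon)$. The force and its derivatives are bounded by $N^C$.

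The factor $1/(1+sz_p\varepsilon_p)$ reweights $\varepsilon_p$ to an unbiased sign. Under this reweighting, the mean of $A_p(\varepsilon)$ is a polynomial in $s$ of degree at most $m-1$, in which the coefficient of $s^{m-1}$ is $B_p(z)$. For a single pattern this follows by expanding $\langle\zeta,\varepsilon\rangle^{m-1}$, since only distinct indices different from $p$ contribute to that coefficient. It extends to arbitrary $C_I$ by linearity. Therefore
\[
\E\Big[\frac{w(s)A_p(\varepsilon)}{1+sz_p\varepsilon_p}\Big]=B_p(z).
\]

Three errors remain. By Hoeffding's inequality, the sampling error over the slots is at most $1/N$ with negligible failure probability, once $n_s$ is a large power of $N$. The Brownian term in~\eqref{eq:lockin} is, given the probes, Gaussian with variance $O(\ln^{-2}N)$. It exceeds $\frac12(\ln N)^{-1/4}$ with negligible probability. Finally, variation of constants for the linear feedback~\eqref{eq:clamp} bounds the time average of $\E|\theta_p-\varphi_p|$ by
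\[
\frac{\pi n_s}{KT_0}+\frac{N^C}{K}+\frac{\sigma}{\sqrt K}.
\]
If $\sigma^2K$ is a large power of $N$, Markov's inequality makes the tracking error at most $1/N$ at all sites, except with probability $N^{-2}$.
\end{proof}

By Lemma~\ref{lem:tv}, we may analyze the following schemes in the Gaussian network. There $|C_I|\le N^m$ for all $I$ with probability tending to one.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
We have $a_N\le1/(b\ln N)$, where now $2b=(1+\sqrt\rho)^2/(1-\epsilon)$. Hence we can choose $c_0\ge0$ with
\[
\sqrt{2/b}-1<c_0<1-\sqrt{2\rho/b},
\]
and we take $c_0=0$ when $\rho=1$. Starting from $z^0=\eta$, each round performs
\begin{equation}\label{eq:hard}
z^{k+1}_p=\sign\big(\hat B_p(z^k)+c_0\eta_p\big).
\end{equation}

At $z=\xi$, the noise in~\eqref{eq:BG} is Gaussian with variance at most $a_N$ at each site, and is independent of $\eta$. By a union bound, with probability tending to one it is at most $\sqrt{2/b}+o(1)$ at all sites, and at most $\sqrt{2\rho/b}+o(1)$ at the sites where $\eta_p\ne\xi_p$. Thus $\xi_p(B_p(\xi)+c_0\eta_p)\ge\delta_0$ for all $p$, with a constant $\delta_0>0$.

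By~\eqref{eq:norms}, the noise is a $C\sqrt{a_N}$-Lipschitz function of $z\in[-1,1]^N$ in the Euclidean norm. Suppose that a binary $z$ has $r\le\delta_1N$ errors, where $\delta_1$ is small in terms of $\delta_0$ and $m$. The signal then differs from its value at $\xi$ by at most $\delta_0/4$. The noise differs by more than $\delta_0/2$ at no more than $Ca_Nr/\delta_0^2\le r/3$ sites. By Lemma~\ref{lem:measure}, the next iterate has at most $r/3$ errors.

If $\rho<1$, the query itself has $o(N)$ errors. If $\rho=1$, the signal at $\eta$ is bounded below and the noise has norm $o(\sqrt N)$, so $z^1$ has $o(N)$ errors. In both cases the iteration reaches $\xi$, and stays there, within $\log_3N+3\le\ln N$ rounds.
\end{proof}

At extensive load the sites keep soft values. They also subtract the echo of their previous value that returns through the network.

\begin{proof}[Proof of Theorem~\ref{thm:error}(a)]
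Put $\gamma_0=0$, $q_k=\psi(\gamma_k)$ and $\gamma_{k+1}=q_k^{m-1}/a$, so that $\gamma_k\uparrow\gamma_*$. With $u^0=0$ and $d_0=0$, the rounds perform
\begin{equation}\label{eq:amp}
z^k=\tanh(\beta\eta+u^k),\qquad
u^{k+1}=\frac{\hat B(z^k)}{a}-d_kz^{k-1},\qquad
d_k=\frac{m-1}{a}\,q_{k-1}^{m-2}(1-q_k).
\end{equation}

We use the state evolution theorem for Gaussian tensors~\cite[Sec.~3]{AMS} in the following form. Let $F_k(\xi_p,\eta_p,\cdot)$ be bounded smooth Lipschitz functions. Put $w^0=0$ and $\tilde z^k=F_k(\xi,\eta,w^k)$, applied entrywise, and iterate
\[
w^{k+1}=\sqrt{m/a}\;\sG\big[\tilde z^k/\sqrt N\big]-\frac{m-1}{a}(\E F_kF_{k-1})^{m-2}(\E F_k')\,\tilde z^{k-1},
\]
omitting the last term when $k=0$. Then, for fixed $k$, the empirical law of $(\xi_p,\eta_p,w^1_p,\ldots,w^k_p)$ converges in probability, together with its second moments. In the limit, $(w^j)$ is a centered Gaussian vector independent of $(\xi_1,\eta_1)$, with $\E w^{i+1}w^{j+1}=(\E F_iF_j)^{m-1}/a$. The expectations in the iteration refer to this limit.

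Take $F_k=\tanh(\beta\eta+\gamma_k\xi+w)$. We claim that $\E w^iw^j=\gamma_{\min(i,j)}$. If this holds up to index $k$, the variables $\gamma_j\xi_1+w^j$ are samples of a Brownian motion with drift $\xi_1$. The $F_j$ are then successive posterior means of $\xi_1$, and form a martingale. Hence
\[
\E F_iF_j=q_{\min(i,j)},\qquad \E\,\xi_1F_k=q_k,\qquad \E F_k'=1-q_k .
\]
This proves the claim at index $k+1$, and shows that the last coefficient in the iteration is $d_k$.

By~\eqref{eq:BG}, \eqref{eq:norms} and Lemma~\ref{lem:measure},
\[
\hat B(z)=\xi\langle\bar\xi,\bar z\rangle^{m-1}+\sqrt{ma}\,\sG[\bar z]
\]
up to a vector of norm $o(\sqrt N)$. The right side is $O(1)$-Lipschitz on $[-1,1]^N$. Induction on $k$ gives $|u^k-\gamma_k\xi-w^k|=o(\sqrt N)$ in probability. For $k\ge1$ the variable $U_{\gamma_k}$ has no atom at zero, so the error of $\hat\xi=\sign z^k$ tends to $\err(\gamma_k)$. A large fixed $k$ completes the proof.
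\end{proof}

\section{Circuit implementation}

The scheme leaves the memory block of the circuit in~\cite{LiuLi} unchanged. In their two-capacitor cell, with voltages $x_p=\cos\theta_p$ and $y_p=\sin\theta_p$, the field~\eqref{eq:clamp} adds $-y_pS_p$ to $\dot x_p$ and $x_pS_p$ to $\dot y_p$. Each cell needs a phase comparator with a feedback amplifier, a random sign source, and an integrator for~\eqref{eq:lockin}. It stores its query bit and its last two values of $z_p$, and updates them by~\eqref{eq:hard} or~\eqref{eq:amp}.

The cells share only a clock and the sequence $s_l$. No module for self-energy compensation is needed, because the lock-in average cancels every term with $|I|<m$. The gain and clock rate in Lemma~\ref{lem:measure} are polynomial in $N$ in the time unit $\sigma^2$. We have not optimized them or simulated the circuit.

Theorems~\ref{thm:exact} and~\ref{thm:error} also limit any further circuitry that senses only the query and the noisy phases. Within their time windows, global feedback, higher gain and digital post-processing cannot move the boundaries of Table~\ref{tab}.

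\end{document}
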